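# Exact tracking of a bounded number of linear-Gaussian targets at constant expected cost per scan: The possibilistic multi-Bernoulli filter and lossless MHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** False and missed detections generate exponentially many association hypotheses, and trackers normally discard most of them at the price of optimality. This paper proves that the price can be avoided in observable linear-Gaussian models with positive transition eigenvalues and sensors that measure the same state coordinates. There are at most $n$ simultaneous targets, clutter is modelled as spatially uniform, and long undetected runs are penalised. If the birth possibility function has a positive floor, the exact posterior of the possibilistic multi-Bernoulli filter is a Gaussian max-mixture whose size has all moments bounded uniformly in time. It can be propagated with a bounded expected number of real-number operations per scan. The data need not follow the model. They need only have conditionally independent noise with regular densities, and light-tailed measurement counts. When the measurement region is bounded, the same recursion also finds the exact most probable hypothesis of Bayesian multiple hypothesis tracking (MHT) at bounded expected cost per scan. The constants depend on the noise and on the model, including $n$.

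*Keywords:* Target tracking; Possibility functions; Multiple hypothesis tracking; Lossless pruning; Smoothed analysis.

## 1. Introduction

A tracker that receives unlabelled detections must decide which targets exist and which measurements they produced. In a linear-Gaussian model, each sequence of such decisions can be processed by Kalman filters, but the number of sequences grows exponentially with time. Multiple hypothesis tracking [2] seeks the most probable sequence. Its implementations keep a limited number of good hypotheses, or freeze all decisions older than a few scans [3]. Either device can delete the hypothesis that later turns out to be the best.

Ristic, Houssineau and Arulampalam [1] formulated joint detection and tracking of one target in possibility theory, and obtained the possibilistic Bernoulli filter (PBF). Sums and integrals are there replaced by suprema, so linear-Gaussian models lead to Gaussian *max-mixtures* [4, 5, 6]. These also grow exponentially, and are in practice reduced by approximate pruning and merging [5]. A max-mixture, however, has a property that an ordinary mixture lacks: a term that lies everywhere below the others can be deleted without error. The question is how many terms remain.

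Exact deletion of quadratic functions is well established elsewhere. Semidefinite tests are used in max-plus methods for optimal control [7, 8], and a related test is used in sensor scheduling [9]. Functional pruning is used in change-point detection [10]. The closest complexity result is that of Bhathena, Fattahi, Gómez and Küçükyavuz [11], for quadratic programs with indicator variables. They observe that two indicator patterns with a long common part have nearly parallel cost functions, and obtain running times that depend on a margin parameter of the instance. An observation of the same kind is used below, but no margin is assumed.

This paper proves two results for a fixed maximal number of targets, under the model and noise assumptions of Sec. 3.3.

1. If the birth function has a positive floor, the number of terms in the exact possibilistic posterior has all moments bounded uniformly in time. So does the work needed to update it (Theorem 1). Neither the floor nor the measurement noise can be dropped (Proposition 1).
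2. If measurements lie in a bounded region, the same recursion solves the Bayesian MHT problem exactly, with Gaussian births and with the target states integrated out. The same bounds hold (Theorem 2). The flat birth term, which is natural in possibility theory, serves here only as a pruning device.

To my knowledge, no time-uniform bound of this kind was known for either problem.

The proof has two main steps. A change of variables, based on Minty's parametrisation of monotone maps [14], shows that only subexponentially many essentially different hypotheses are nearly optimal on a long window. This count is then used to show that two optimal hypotheses are exponentially unlikely to differ only in the distant past. The use of noise to exclude near-ties comes from smoothed analysis [12, 13]. In those works the noise enters the objective linearly, whereas here it enters through a quadratic form that depends on the hypothesis.

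Sec. 2 reviews the two trackers. Sec. 3 formulates the exact filter and states its complexity. Sec. 4 applies it to MHT, and Sec. 5 gives a summary. All proofs are in Appendix A.

## 2. Background

### 2.1. Multiple hypothesis tracking

There are $n$ target labels, all absent at time $0$. A label may appear, disappear and be used again. A multi-target state $X$ consists of the set of present labels and a vector in $\mathbb R^{n_x}$ for each of them. At each scan, each of $M$ sensors reports finitely many measurements in $\mathbb R^{n_z}$. Let $m_t$ be the total number of measurements in scan $t$, and $m_I$ the total over an interval $I$ of scans.

A *decision* $\omega$ at scan $t$ specifies:

- the labels present at $t-1$ and at $t$;
- for each newborn label, which term of the birth model generated it;
- for each sensor, a one-to-one assignment of some present labels to some of its measurements.

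A *hypothesis* $h$ at time $k$ is a compatible sequence of decisions for scans $1,\dots,k$. Its extension by $\omega$ is written $h\omega$. MHT asks for the hypothesis of largest posterior probability, the target states being integrated out [2, 3].

### 2.2. The possibilistic multi-Bernoulli filter

Write $|v|_B^2=v^\top Bv$ and $\bar{\mathcal N}(x;m,P)=\exp(-\frac12|x-m|^2_{P^{-1}})$. The labels evolve independently, each like the single target of [1]. Transitions between absence (0) and presence (1) have possibilities $\tau_{ij}$. A surviving target moves according to $\bar{\mathcal N}(x;Fx',Q)$. A newborn target is described by
$$b(x)=\max\{b_0,\ b_1\bar{\mathcal N}(x;x_b,P_b)\}.\tag{1}$$
The two terms are called *flat* and *Gaussian* births. With $b_1=1$, the value $b_0=1$ expresses total ignorance, and a small $b_0$ gives a Gaussian birth function with a floor.

Sensor $i$ has likelihood $\bar{\mathcal N}(z;H_ix,R_i)$, and possibilities $d_i^1$ and $d_i^0$ of detection and non-detection. Any set of $m$ false detections has possibility $\nu_i(m)$.

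The *weight* $w(\omega)$ of a decision is the product of:

- one factor $\tau_{ij}$ per label;
- $b_0$ or $b_1$ per birth;
- $d_i^0$ or $d_i^1$ per present label and sensor;
- $\nu_i(m-j)/\nu_i(m)$ for each sensor that has $j$ of its $m$ measurements assigned.

Write the product of the Gaussian factors of $\omega$ as $e^{-\mathcal Q_\omega(X',X)}$. Prediction and update combine into
$$f_{k|k}(X)\ \propto\ \max_\omega\ \sup_{X'}\ w(\omega)\,e^{-\mathcal Q_\omega(X',X)}f_{k-1|k-1}(X'),\tag{2}$$
normalised to have supremum one. For $n=1$ this is the recursion that defines the PBF. (For $M>1$, the closed-form normalising constant in [1] interchanges a supremum and a product over sensors, and is in general only an upper bound. It is not used here.)

## 3. Formulation of the exact filter

### 3.1. The cost recursion

Attach a cost function $J_h$ to each hypothesis, starting from zero, by
$$J_{h\omega}(X)=-\log w(\omega)+\min_{X'}\big[J_h(X')+\mathcal Q_\omega(X',X)\big]+\sum_j\Phi(\Omega_j).\tag{3}$$
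Here $j$ runs over the labels present in $X'$, and $\Omega_j$ is the Hessian of the bracket with respect to the state of $j$ in $X'$. The function $\Phi$ has the form
$$\Phi(\Omega)=\min_{\Sigma\in\mathcal K}\big[\tfrac12\operatorname{tr}(\Omega\Sigma)+\chi(\Sigma)\big],\tag{4}$$
where $\mathcal K$ is a non-empty compact set of positive semidefinite matrices and $\chi$ is continuous.

The possibilistic filter is the case $\Phi=0$, obtained from $\mathcal K=\{0\}$ and $\chi=0$. Then $f_{k|k}\propto\max_he^{-J_h}$. Another choice of $\Phi$ is needed in Sec. 4. In all cases $J_h$ is a sum of convex quadratics, one per present label, plus a constant. Recursion (3) is a bank of Kalman filters in information form.

### 3.2. The pruning step

Hypotheses are compared only if they have the same present labels. A *test law* $\mu$ is a probability distribution, with finite second moments, on the states of those labels. Write $\mu J=\int J\,d\mu$. A hypothesis is *optimal for $\mu$* if it minimises $\mu J_h$ among all such hypotheses. It is *optimal* if this holds for some $\mu$.

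The filter maintains a list $\mathcal L_k$, starting with the empty hypothesis.

1. Form all candidates $h\omega$ with $h\in\mathcal L_{k-1}$.
2. Keep one candidate from each group with identical cost functions.
3. Retain a candidate $h$ if some test law satisfies $\mu J_h<\mu J_{h'}$ for all other candidates $h'$.

Step 3 is a form of the semidefinite test of [7, 8]. It deletes, for example, any term $e^{-J_h}$ that lies below a weighted geometric mean of the others.

**Lemma 1.** *For all data, every prefix of an optimal hypothesis is optimal. Every member of $\mathcal L_k$ is optimal, and $\mathcal L_k$ contains an optimal hypothesis for every test law.*

Taking $\Phi=0$ and point masses for $\mu$ gives
$$f_{k|k}(X)\ \propto\ \max_{h\in\mathcal L_k}e^{-J_h(X)}\qquad\text{for every }X,\tag{5}$$
where $h$ ranges over the members with the same present labels as $X$.

### 3.3. The size of the list

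The assumptions on the model are as follows.

**(A1)** $Q$, $P_b$ and the $R_i$ are positive definite. The eigenvalues of $F$ are real and positive. The $H_i$ have a common null space, and $(F,H_1)$ is observable.

**(A2)** All of $\tau_{ij},b_0,b_1,d_i^0,d_i^1,\nu_i(m)$ are positive, and $|\log(\nu_i(m+1)/\nu_i(m))|=O(\log(m+2))$. Moreover
$$\gamma:=\Phi(F^\top Q^{-1}F)+\log\frac{\tau_{00}}{\tau_{11}\prod_id_i^0}>0.$$

Assumption (A1) covers the random walk, nearly constant velocity, nearly constant acceleration and Singer models with position sensors. The condition on $\nu_i$ covers the Poisson possibility function of [1] and total ignorance. If $\Phi=0$ and $\tau_{00}=\tau_{11}=1$, then $\gamma>0$ says that $d_i^0<1$ for some sensor. No normalisation of the weights is required.

The assumption on the data makes no reference to the model.

**(D)** There are a constant $K_0\ge1$ and a $\sigma$-field $\mathcal G$ that determines how many measurements each sensor reports in each scan. For every interval $I$, $\mathbb E e^{m_I/K_0}\le K_0^{|I|}$. Given $\mathcal G$, the measurements $z_a$ are independent, and for some $\mathcal G$-measurable centres $c_a$ their densities satisfy
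$$p_a(z)\le\frac{K_0}{(1+|z-c_a|)^{n_z+1}},\qquad \int\sup_{|u|\le s}p_a(z+u)\,dz\le1+K_0s\quad(0<s\le1).\tag{6}$$

One may take $\mathcal G$ to contain the true trajectories and the origins of all measurements. Then (D) holds for boundedly many true targets with arbitrary motion and detection patterns, observed in Gaussian noise of fixed covariance and in uniform Poisson clutter of bounded rate on a box. Gaussian noise centred in the box and truncated to it also satisfies (6).

Arithmetic operations and comparisons of real numbers are counted at unit cost, as are evaluations of $\Phi$ and $\log w$. Hypotheses are stored by pointers to their parents.

**Theorem 1.** *Assume* (A1), (A2) *and* (D). *Then*
$$\sup_k\ \mathbb E|\mathcal L_k|^q<\infty\qquad\text{for every }q\ge1.$$
*The number of operations needed to compute $\mathcal L_k$ from $\mathcal L_{k-1}$ also has all moments bounded uniformly in $k$. In particular, the exact possibilistic posterior* (5) *can be propagated at bounded expected cost per scan.*

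The next example shows that the birth floor and the noise are both needed.

**Proposition 1.** *Let $n=M=1$, $F=H_1=R_1=\mathrm{Id}$ and $Q=\kappa\,\mathrm{Id}$. Let all $\tau_{ij}=1$, $d_1^0=\frac12$, $d_1^1=b_1=1$ and $\nu_1(m)=2^{-m}$.*

*(i) If $n_x=1$, $b_0=0$ and all scans are empty, every max-mixture representation of $f_{k|k}$ has at least $k$ terms.*

*(ii) Let $n_x=2$, $b_0=1$, and let $\kappa$ be a sufficiently large constant. For each $k$ divisible by $4$ there are data, with at most two measurements per scan, for which every representation has at least $2^{k/4}$ terms.*

## 4. Application: multiple hypothesis tracking without approximation

### 4.1. Problem description

Consider now the probabilistic model. An absent label is born with probability $p_B$ and density $\mathcal N(x_b,P_b)$. A present label survives with probability $p_S$, and is detected by sensor $i$ with probability $p_{D,i}$. These probabilities lie in $(0,1)$. Motion and measurements are linear-Gaussian. Clutter is Poisson, with constant intensity $\lambda_i>0$ on the measurement region. Set
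$$\tau_{00}=1-p_B,\quad\tau_{01}=p_B,\quad\tau_{10}=1-p_S,\quad\tau_{11}=p_S\det(2\pi Q)^{-1/2},$$
$$b_1=\det(2\pi P_b)^{-1/2},\quad d_i^0=1-p_{D,i},\quad d_i^1=p_{D,i}\det(2\pi R_i)^{-1/2},\quad\nu_i(m)=\lambda_i^m.\tag{7}$$

Define the *score*
$$S_h=\min_XJ_h(X)+\sum_{j\text{ present}}\Phi(\nabla^2_{x_j}J_h).\tag{8}$$
If $g$ is a quadratic with Hessian $\Omega\succ0$, then $-\log\int e^{-g}=\min g+\Phi_\infty(\Omega)$, where $\Phi_\infty(\Omega)=\frac12\log\det(\Omega/2\pi)$. Let $S_h^\infty$ be the score computed with $\Phi_\infty$ in (3) and (8). The posterior probability of $h$ is proportional to $e^{-S_h^\infty}$. The MHT problem is therefore to minimise $S_h^\infty$ over the hypotheses whose births are all Gaussian.

### 4.2. Implementation

Theorem 1 needs flat births, which have infinite mass in the Bayesian model. They become admissible if $\Phi_\infty$ is replaced by
$$\Phi_K(\Omega)=\min_{K^{-1}\mathrm{Id}\,\preceq\,\Sigma\,\preceq\,K\,\mathrm{Id}}\ \tfrac12\big[\operatorname{tr}(\Omega\Sigma)-\log\det(2\pi e\Sigma)\big].\tag{9}$$
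This is the Gibbs variational formula with a restricted covariance. We have $\Phi_K\ge\Phi_\infty$, with equality if the spectrum of $\Omega$ lies in $[K^{-1},K]$. For suitable parameters, neither modification changes the optimum.

**Theorem 2.** *Assume* (A1) *and*
$$p_S\prod_i(1-p_{D,i})<(1-p_B)\min\{1,\det F\}.\tag{10}$$
*Fix a bounded set $\mathcal Z\subset\mathbb R^{n_z}$. There are $K<\infty$ and $b_0>0$, depending only on the model and $\mathcal Z$, for which the filter of Sec. 3.2 with weights* (7) *and $\Phi=\Phi_K$ has the following properties.*

*(i) For all data in $\mathcal Z$ and all $k$, a member of $\mathcal L_k$ with least score is a most probable hypothesis of the unmodified Bayesian model.*

*(ii) Under* (D), *the size of $\mathcal L_k$ and the number of operations at scan $k$ have all moments bounded uniformly in $k$.*

For such data, the globally optimal association of $k$ scans is thus found online in expected time $O(k)$.

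## 5. Summary

Under (A1), (A2) and (D), the exact possibilistic multi-Bernoulli filter has bounded expected complexity per scan. Under (A1), (10) and (D), the same holds for exact Bayesian MHT in a bounded measurement region. The data may violate the motion and detection models arbitrarily.

The proof gives no practical values for the constants, and the number of labels is fixed. Theorem 2 concerns the most probable hypothesis, not the full Bayesian posterior. Nonlinear sensors, such as the Doppler receivers of [1], are not covered.

## Appendix A. Derivations

Positive constants $c,C$ may change from line to line. They depend on the model, on $\Phi$ and on $K_0$, but never on time. Measurements are rescaled so that $R_i=\mathrm{Id}$. A measurement is an index $a$, with value $z_a$, scan $t(a)$ and matrix $H_a$.

### A.1. Proof of Lemma 1

Fix $\omega$ and $\mu$, and let $X\sim\mu$. For an affine map $T$ and matrices $\Sigma_j\in\mathcal K$, put $X'=T(X)+\zeta$. Here the $\zeta_j\sim\mathcal N(0,\Sigma_j)$ are independent of each other and of $X$. The minimum in (3) is attained at an affine function of $X$, so by (4)
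$$\mu J_{h\omega}=-\log w(\omega)+\min_{T,(\Sigma_j)}\Big\{\mathbb EJ_h(X')+\mathbb E\mathcal Q_\omega(X',X)+\sum_j\chi(\Sigma_j)\Big\}.$$
Suppose $h\omega$ is optimal for $\mu$. Let $\mu'$ be the law of $X'$ at a minimiser, and write $\mu J_{h\omega}=\mu'J_h+v$. For every competitor $h'$,
$$\mu'J_h+v=\mu J_{h\omega}\le\mu J_{h'\omega}\le\mu'J_{h'}+v.$$
Hence $h$ is optimal for $\mu'$. Also, $h'\omega$ is optimal for $\mu$ whenever $h'$ is optimal for $\mu'$. By induction on $k$, the candidates therefore include an optimal hypothesis for every $\mu$.

If $\mu$ has mean $m$ and covariance $BB^\top$, then $\mu J_h$ is a polynomial of degree at most two in $(m,B)$. Finitely many distinct polynomials take distinct values on a dense set. By continuity, step 3 preserves their lower envelope. A retained candidate is the best candidate for some $\mu$, and so is optimal. ∎

### A.2. The structure of optimal hypotheses

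A *hypothesis on an interval $I$* is a compatible sequence of decisions for the scans of $I$, with any set of labels present just before $I$. The word "optimal" remains reserved for the hypotheses of Sec. 2.1.

A *track* $\sigma$ consists of a label, a maximal interval of presence within $I$ (its *life*), a birth mode, and the measurements assigned to the label during that life. The birth mode is flat, Gaussian, or inherited from before $I$. A track is *current* if it is alive at the last scan of $I$.

The energy of a trajectory $\xi$ on the life of $\sigma$ is
$$E_\sigma(\xi)=\tfrac12\sum_s|\xi_s-F\xi_{s-1}|^2_{Q^{-1}}+\tfrac12\sum_{a\in\sigma}|z_a-H_a\xi_{t(a)}|^2,$$
plus $\frac12|\xi_{\rm first}-x_b|^2_{P_b^{-1}}$ for a Gaussian birth. Let $\bar E_\sigma=\min E_\sigma$. Let $\psi_\sigma(x)$ be the minimum of $E_\sigma-\bar E_\sigma$ over trajectories ending at $x$. Let $\Omega_{\sigma,t}$ be the Hessian of $\psi$ for the track truncated after scan $t$.

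Unrolling (3) gives
$$J_h=\bar J_h+\sum_{\sigma\text{ current}}\psi_\sigma,\qquad \bar J_h=c_h+\sum_\sigma\bar E_\sigma.\tag{A.1}$$
The constant $c_h$ does not depend on the measurement values. It is the sum of the terms $-\log w(\omega_t)$ and of the following *$\Phi$-terms*:

- $\Phi(\Omega_{\sigma,t}+F^\top Q^{-1}F)$ for each survival of a track from $t$ to $t+1$;
- $\Phi(\Omega_{\sigma,t})$ for each non-current track whose life ends at $t$.

We use (A.1) as the definition on a general interval.

We have $|\log w(\omega_t)|\le C\log(2+m_t)$. Each $\Phi$-term is bounded, because $0\preceq\Omega_{\sigma,t}\preceq Q^{-1}+P_b^{-1}+\sum_iH_i^\top H_i$. Suppose an initial piece of a track is cut off and the remainder is given a flat or inherited birth. This only removes non-negative energy terms. Since $\Phi$ is monotone, it also cannot increase any later $\Phi$-term.

**Lemma 2.** *There is an integer $G$ such that every optimal hypothesis is* regular: *any $G$ consecutive scans of a life contain a detection.*

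*Proof.* Suppose a track is undetected at $s+1,\dots,s+G$. Make its label absent at $s+2,\dots,s+G-1$, with a flat birth at $s+G$. Each removed survival term is at least $\Phi(F^\top Q^{-1}F)$. Thus $J_h(X)$ decreases by at least $\gamma G-C$ for every $X$. This is positive for large $G$. ∎

Let $V_I$ be the minimum of $\bar J$ over all hypotheses on $I$. Cutting between scans $t$ and $t+1$ splits $h$ into $h^-$ and $h^+$. It splits a track alive at both scans into $\sigma^-$ and $\sigma^+$. Put
$$\Delta_\sigma=\bar E_\sigma-\bar E_{\sigma^-}-\bar E_{\sigma^+}\ge0.$$

**Lemma 3.** *Let $h$ be optimal for $\mu$ at time $k$, let $0\le t\le k-2$, and let $I=(t,k]$. With $\Gamma_I=C\log(2+m_I)$,*
$$\bar J_{h^+}\le V_I+\Gamma_I,$$
*and $\Delta_\sigma+\mu\psi_\sigma\le\Gamma_I$ for every current track $\sigma$ alive at $t$.*

*Proof.* By (A.1) and the remarks after it,
$$\mu J_h\ge\bar J_{h^-}+\bar J_{h^+}+\sum_{\sigma\text{ cut}}\Delta_\sigma+\sum_{\sigma\text{ current}}\mu\psi_\sigma-C.$$

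To build a competitor, take a hypothesis attaining $V_I$. Make all labels absent at $t+1$ and at $k-1$. At $k$, let exactly the present labels of $h$ be born, undetected. Make all births created in this way flat, and append the result to $h^-$.

At most four decisions have changed, no energy has been added, and only boundedly many $\Phi$-terms have been added or removed. The competitor therefore has a constant cost function, of value at most $\bar J_{h^-}+V_I+C\log(2+m_I)$. This bounds $\mu J_h$ from above. Both claims follow, since $\bar J_{h^+}\ge V_I$ and the summands are non-negative. ∎

### A.3. Two properties of regular tracks

We use a classical consequence of Rolle's theorem [16]. If an $r\times r$ matrix $B$ has positive eigenvalues, then $s\mapsto u^\top B^sv$ vanishes identically or has fewer than $r$ zeros.

By (A1), a noise-free trajectory with zero output at $n_x$ scans is therefore zero. A stretch of bounded length has only finitely many detection patterns. Hence:

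**(O)** On a stretch of a track that contains $n_x$ detection scans, the quadratic part of the energy is at least $c\sum_s|\xi_s|^2$. The constant $c$ depends only on the model and on a bound for the length of the stretch.

Let $z$ be the vector of all measurement values, and put
$$r_h(z)=\nabla_z\bar J_h,\qquad A_h=\nabla^2_z\bar J_h.$$
The block $a$ of $r_h$ is the residual $z_a-H_a\xi_{t(a)}$ at a minimising trajectory, or zero if $a$ is unassigned. Each $2\bar E_\sigma$ is a least-squares residual, so $0\preceq A_h\preceq\mathrm{Id}$. The block $A_h(a,b)$ vanishes unless $a$ and $b$ belong to the same track. The next lemma is a quantitative converse.

**Lemma 4.** *Let $L=2n_xG$. There is $c_0>0$ with the following property. Let $h$ be regular, let $a\in\sigma$ have scan $t$, and suppose $\sigma$ is alive on $[t,t+L]$. Then $\|A_h(a,b)\|\ge c_0$ for some $b\in\sigma$ with $t<t(b)\le t+L$.*

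*Proof.* The Hessian does not depend on $x_b$, so take $x_b=0$. Fix $v\notin\ker H_1$. Set $z_a=u=H_av/|H_av|$, set all other measurements to zero, and let $\xi$ minimise $E_\sigma$. Then
$$2\bar E_\sigma=1-u^\top H_a\xi_t,\qquad A_h(b,a)u=-H_b\xi_{t(b)}\quad(b\in\sigma,\ b\ne a).$$
A trajectory equal to a small multiple of $v$ at $t$, and to zero elsewhere, gives $2\bar E_\sigma\le1-c$. Hence $|H_a\xi_t|\ge c$.

For any sequence $\xi$ on $[t,t+L]$, put $y_s=Q^{-1}(\xi_{s+1}-F\xi_s)$. We claim that
$$|H_a\xi_t|\le C\max_{t<s<t+L}|y_{s-1}-F^\top y_s|+C\max_{b\in\sigma,\ t<t(b)\le t+L}|H_b\xi_{t(b)}|.\tag{A.2}$$
There are finitely many detection patterns, so it suffices to show that the left side vanishes when the right side does. In that case $(\xi_s,y_s)$ evolves by the matrix $\begin{pmatrix}F&Q\\0&F^{-\top}\end{pmatrix}$, which has positive eigenvalues. By regularity and the common null space, $H_a\xi_s$ vanishes at $2n_x$ scans. It therefore vanishes identically, which proves (A.2).

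For the minimiser, the normal equations at $t<s<t+L$ read
$$y_{s-1}-F^\top y_s=-\sum_{b\in\sigma,\ t(b)=s}H_b^\top H_b\xi_s.$$
So the second maximum in (A.2) controls the first, and is bounded below by a positive constant. ∎

**Lemma 5.** *There is $\theta\in(0,1)$ such that, if a regular current track $\sigma$ is cut after scan $t$ and $k-t\ge C$, then*
$$|\psi_\sigma(x)-\psi_{\sigma^+}(x)|\le\varepsilon\,(\Delta_\sigma+\psi_{\sigma^+}(x))\quad\text{for all }x,\qquad\varepsilon=C\theta^{k-t}.$$

*Proof.* The Hessian $\mathsf H$ of $E_{\sigma^+}$ is block tridiagonal. Cover the life of $\sigma^+$ by stretches of $n_xG$ scans, using each scan at most twice. By (O), the spectrum of $\mathsf H$ lies in $[c,C]$. The series $\mathsf H^{-1}=C^{-1}\sum_j(\mathrm{Id}-\mathsf H/C)^j$ then shows that the blocks of $\mathsf H^{-1}$ decay exponentially away from the diagonal, as in [17].

Let $\Sigma$ be the submatrix of $\mathsf H^{-1}$ for the states at $t+1$ and $k$. Let $u$ and $v$ be the deviations of these states from the minimiser of $E_{\sigma^+}$, the state at $k$ being $x$. Given $u$ and $v$, the minimum of $E_{\sigma^+}-\bar E_{\sigma^+}$ is $\frac12|(u,v)|^2_{\Sigma^{-1}}$. The spectrum of $\Sigma$ lies in $[c,C]$ and $\|\Sigma_{12}\|\le C\theta^{k-t}$. So this minimum is within a factor $1\pm\varepsilon$ of
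$$\tfrac12|u|^2_{\Sigma_{11}^{-1}}+\tfrac12|v|^2_{\Sigma_{22}^{-1}}=\tfrac12|u|^2_{\Sigma_{11}^{-1}}+\psi_{\sigma^+}(x).$$

Let $\phi(u)\ge0$ be the minimum, given $u$, of $E_{\sigma^-}-\bar E_{\sigma^-}$ plus the energy of the cut transition. Then
$$\Delta_\sigma=\min_u\big[\phi(u)+\tfrac12|u|^2_{\Sigma_{11}^{-1}}\big],\qquad\Delta_\sigma+\psi_\sigma(x)=\min_u\big[\phi(u)+\tfrac12|(u,v)|^2_{\Sigma^{-1}}\big].$$
Thus $\Delta_\sigma+\psi_\sigma(x)$ is within a factor $1\pm\varepsilon$ of $\Delta_\sigma+\psi_{\sigma^+}(x)$. ∎

### A.4. Counting nearly optimal hypotheses

The *signature* of a hypothesis on $I$ consists of the labels present just before $I$ and the tracks alive at the first or last scan of $I$. It contains at most $2n$ tracks. Let $W_I$ be the number of signatures of regular hypotheses on $I$ with $\bar J_h\le V_I+\Gamma_I$.

**Lemma 6.** *For every integer $q\ge1$ and every $\epsilon>0$, we have $\mathbb EW_I^q\le C_{q,\epsilon}e^{\epsilon|I|}$.*

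*Proof.* Condition on $\mathcal G$, let $z$ collect the measurements of $I$, and put $\ell=|I|+n_zm_I$. There are at most $C^\ell$ hypotheses on $I$, since each measurement receives one of $n$ labels or none.

Call $h$ *$\delta$-good* at $z$ if $\bar J_h(z)\le V_I(z)+\delta\ell$. Define three functions of $z$.

- $W_\delta(z)$ is the number of signatures of regular $\delta$-good hypotheses.
- $U_\eta(z)$ is the maximum over $h$ of the number of signatures of regular $h'$ with $|r_h(z)-r_{h'}(z)|\le\eta\sqrt\ell$.
- For measurable $f\ge0$, $f^{[s]}(z)=\sup\{f(z+u):|u|<s\sqrt\ell\}$.

We have $|c_h|\le C\ell$, and the hypothesis with no targets gives $V_I\le C\ell$. Since $|r_h|^2\le2(\bar J_h-c_h)$, every $1$-good hypothesis has $|r_h|\le C\sqrt\ell$. Also
$$\bar J_h(z+u)\le\bar J_h(z)+r_h(z)^\top u+\tfrac12|u|^2.\tag{A.3}$$
Apply (A.3) to a good hypothesis at one point and to a minimiser at a nearby point. This gives the first of the following bounds, and $\|A_h-A_{h'}\|\le1$ gives the second:
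$$W_\delta^{[s]}\le W_{\delta+Cs},\qquad U_\eta^{[s]}\le U_{\eta+s}\qquad(\delta,s\le1).\tag{A.4}$$
All parameters chosen below are independent of $I$ and $\mathcal G$.

*Step 1: a change of variables.* We show that for each $s\in(0,1]$ there is $\delta\in(0,s]$ with
$$\int fW_\delta\le e^{s\ell}\int f^{[s]}U_s\qquad\text{for all }f\ge0.\tag{A.5}$$

Take $\lambda\le\frac12$ and $\delta=\lambda^3$. Let $Y_h$ be the set of $z$ at which $h$ is $\delta$-good and is the first minimiser of $\bar J$, in a fixed order, among regular hypotheses with its signature. Then $W_\delta=\sum_h1_{Y_h}$. The affine map
$$T_h(z)=z-\lambda r_h(z)$$
has determinant at least $(1-\lambda)^\ell$. It moves each point of $Y_h$ by at most $C\lambda\sqrt\ell$.

Suppose $T_h(z)=T_{h'}(z')=y$, with $z\in Y_h$ and $z'\in Y_{h'}$. Put $r=r_h(z)$ and $r'=r_{h'}(z')$, so that $z-z'=\lambda(r-r')$. Adding (A.3) for $h$ from $z$ to $z'$, and for $h'$ from $z'$ to $z$, gives
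$$\lambda(1-\lambda)|r-r'|^2\le[\bar J_h(z)-\bar J_{h'}(z)]+[\bar J_{h'}(z')-\bar J_h(z')].$$

If the signatures agree, the right side is at most zero. Then $z=z'$, and so $h=h'$. In all cases the right side is at most $2\delta\ell$. Hence $|r-r'|\le2\lambda\sqrt\ell$ and $|r_h(y)-r_{h'}(y)|\le C\lambda\sqrt\ell$.

It follows that $y$ lies in at most $U_{C\lambda}(y)$ of the sets $T_h(Y_h)$. Change variables in each $\int_{Y_h}f$ and sum over $h$. For small $\lambda$ this gives (A.5).

*Step 2: higher powers.* For every integer $q\ge0$ and $\eta\in(0,1]$ there is $\delta>0$ with
$$\int fW_\delta^q\le e^{\eta\ell}\int f^{[\eta]}U_\eta^q\qquad\text{for all }f\ge0.\tag{A.6}$$
This is clear for $q=0$. Let $\delta'$ work for $(q,\eta/2)$. Choose $s\le\eta/2$ with $(1+C)s\le\delta'$, and take $\delta$ from Step 1. Applying (A.5) to $fW_\delta^q$ and using (A.4),
$$\int fW_\delta^{q+1}\le e^{s\ell}\int f^{[s]}U_sW_{\delta'}^q\le e^{\eta\ell}\int f^{[\eta]}U_\eta^{q+1}.$$

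*Step 3: close Hessians allow few signatures.* Fix $h$, and let $h'$ be regular with $\|A_h-A_{h'}\|_{\rm F}^2\le\alpha\ell$ in the Frobenius norm. Call $a$ *exceptional* if $\|A_h(a,b)-A_{h'}(a,b)\|\ge c_0/2$ for some $b$. At most $4\alpha\ell/c_0^2$ measurements are exceptional.

Let a track $\sigma$ of $h'$ be alive on $[t,t+L]$. By Lemma 4, a non-exceptional $a$ in scan $t$ belongs to $\sigma$ exactly when $\|A_h(a,b)\|>c_0/2$ for some $b\in\sigma$ in $(t,t+L]$. So $\sigma$ can be reconstructed backwards in time from $A_h$, given:

- its label, life and birth mode;
- its measurements in the last $L$ scans of its life;
- the exceptional measurements at which this rule gives the wrong answer.

The number of possible signatures of $h'$ is therefore at most
$$(C\ell)^C\Big(\sum_{j\le4\alpha\ell/c_0^2}\binom\ell j\Big)^{2n}\le C_\epsilon e^{\epsilon\ell},\tag{A.7}$$
provided $\alpha=\alpha(\epsilon)$ is small. Fix such an $\alpha$.

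*Step 4: distant Hessians rarely give close residuals.* Suppose $\|A_h-A_{h'}\|_{\rm F}^2>\alpha\ell$. This matrix has norm at most one and order at most $\ell$. So more than $\alpha\ell/2$ of its eigenvalues have modulus at least $\sqrt{\alpha/2}$.

The projection of $\{z:|r_h(z)-r_{h'}(z)|\le\eta\sqrt\ell\}$ on the corresponding eigenvectors lies in a ball of radius $\eta\sqrt{2\ell/\alpha}$. A ball of radius $\sqrt\ell$ in dimension at most $\ell$ has volume at most $C^\ell$. For $\eta\le\sqrt{\alpha/2}$, the set therefore meets each unit cube in volume at most
$$C^\ell\big(\eta\sqrt{2/\alpha}\big)^{\alpha\ell/2}.\tag{A.8}$$
Let $\mathcal B$ be the union of these sets over all such pairs. It satisfies (A.8) with a larger $C$. Outside $\mathcal B$, the function $U_\eta$ is bounded by (A.7).

*Step 5: integration.* Let $p=\prod_ap_a$ and $\tilde p_a(z)=\sup_up_a(z+u)e^{-|u|^2/\eta}$. Then $p^{[\eta]}\le e^{\eta\ell}\prod_a\tilde p_a$. By (6),
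$$\tilde p_a(z)\le C(1+|z-c_a|)^{-n_z-1},\qquad\int\tilde p_a\le1+K_0\eta^{1/4}+Ce^{-1/(2\sqrt\eta)},$$
where the second bound follows by splitting at $|u|=\eta^{1/4}$. Thus $\int p^{[\eta]}\le e^{\epsilon\ell}$ for small $\eta$. Also, the suprema of $p^{[\eta]}$ over the unit lattice cubes sum to at most $C^\ell$.

Since $U_\eta\le C^\ell$, (A.8) gives $\int_{\mathcal B}p^{[\eta]}U_\eta^q\le1$ once $\eta\le\epsilon$ is small enough in terms of $q$ and $\alpha$. Now (A.6) yields, for some $\delta>0$,
$$\mathbb E[W_\delta^q\mid\mathcal G]\le C_{q,\epsilon}e^{(q+2)\epsilon\ell}.$$

For large $\ell$ we have $\Gamma_I\le\delta\ell$, so $W_I\le W_\delta$. For the remaining $\ell$, use $W_I\le C^\ell$. Finally, (D) and Jensen's inequality give $\mathbb Ee^{sm_I}\le K_0^{sK_0|I|}$ for $0\le s\le1/K_0$. As $\epsilon$ is arbitrary, the lemma follows. ∎

### A.5. Proof of Theorem 1

Let $N_k$ be the number of different families of current tracks among optimal hypotheses at time $k$, with $N_0=1$. By (A.1), hypotheses with the same current tracks have cost functions that differ by a constant. At most one of them is retained, so $|\mathcal L_k|\le N_k$.

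The *type* of a hypothesis records its present labels and, for each current track, the birth mode and the number of undetected scans at the start of its life. Regular hypotheses have boundedly many types. The type and the measurement sets determine the current tracks.

At time $k$, say that there is a *fork at $t$* if two optimal hypotheses of the same type have current tracks whose measurements agree, label by label, after scan $t$ but not at scan $t$.

**Lemma 7.** *For $1\le t\le k$, we have $\mathbb P(\text{fork at }t)\le C\theta^{(k-t)/4}(\mathbb EN_{t-1}^4)^{1/2}$.*

*Proof.* Since $N_{t-1}\ge1$, we may assume that $D=k-t$ is large. Let $h,h'$ form a fork, and put $I=(t+L,k]$.

*Reduction to a small family.* Split $h=h^1h^2h^3$ over $[1,t)$, $[t,t+L]$ and $I$. Replace $h^1$ by the first minimiser of $\bar J$ among hypotheses at time $t-1$ with the same current tracks. Replace $h^3$ by the first minimiser of $\bar J$ among hypotheses on $I$ with the same signature.

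By (A.1), the function $J_h-\bar J_{h^1}-\bar J_{h^3}$ is unchanged, as are the current tracks at $k$. So $h$ remains optimal. Do the same for $h'$. By Lemmas 1–3, both now belong to a family $\mathcal H$ with
$$|\mathcal H|\le N_{t-1}\cdot C(1+m_{[t,t+L]})^C\cdot W_I.$$
This family is determined by $\mathcal G$ and the measurements outside $[t,t+L]$.

*The costs almost tie.* Let $h$ be optimal for $\mu$, and put $\Gamma=\Gamma_{(t,k]}$. Suppose a label has different current tracks $\sigma$ in $h$ and $\sigma'$ in $h'$. The types agree, so one of the two has a measurement at or before $t$. By regularity it has another in $(t,t+G]$, and this one is shared. Thus both tracks are alive at $t+G$, and cutting there gives the same $\sigma^+$.

Lemma 3 gives $\Delta_\sigma+\mu\psi_\sigma\le\Gamma$ and $\Delta_{\sigma'}\le\Gamma$. Lemma 5 then gives $\mu\psi_{\sigma^+}\le2\Gamma$, and hence $|\mu\psi_\sigma-\mu\psi_{\sigma'}|\le C\theta^D\Gamma$. From $\mu J_h\le\mu J_{h'}$ and the symmetric argument,
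$$|\bar J_h-\bar J_{h'}|\le C\theta^D\Gamma.\tag{A.9}$$

*The Hessians differ.* After exchanging $h$ and $h'$ if necessary, some label has a measurement $a\in\sigma\setminus\sigma'$ at scan $t$. Lemma 4 gives $b\in\sigma$ in $(t,t+L]$ with $\|A_h(a,b)\|\ge c_0$. Since $b\in\sigma'$ and $a\notin\sigma'$, we have $A_{h'}(a,b)=0$.

*Union bound.* Condition on $\mathcal G$ and the measurements outside $[t,t+L]$. Fix a pair in $\mathcal H$ for which such $a,b$ exist, and condition further on all measurements except $z_a$ and $z_b$.

As a quadratic in $(z_a,z_b)$, the difference $\bar J_h-\bar J_{h'}$ has second derivative of modulus at least $c_0$ in some direction. On each line in that direction, the set $\{|\bar J_h-\bar J_{h'}|\le s\}$ has length at most $C\sqrt s$. So it meets each unit cube in volume at most $C\sqrt s$. By (6), its probability is at most $C\sqrt s$.

Summing over pairs and using (A.9),
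$$\mathbb P(\text{fork at }t)\le C\theta^{D/2}\,\mathbb E\big[N_{t-1}^2(1+m_{[t,k]})^CW_I^2\big].$$
By Cauchy–Schwarz, (D) and Lemma 6, the expectation is at most $C_\epsilon e^{\epsilon D}(\mathbb EN_{t-1}^4)^{1/2}$ for every $\epsilon>0$. Take $e^\epsilon=\theta^{-1/4}$. ∎

We now prove the theorem. Fix a horizon $k_0$ and put $B=\max_{k\le k_0}\mathbb EN_k^4$. This is finite, because scan $t$ has at most $C(1+m_t)^{nM}$ decisions. The same count bounds all moments of $N_1$.

For $2\le k\le k_0$, let $D^*$ be the largest $D\ge1$ with a fork at $k-D$, or $1$ if there is none. The current tracks of an optimal hypothesis are determined by its type and by their measurements in $[k-D^*,k]$, since otherwise there would be an earlier fork. Lemmas 2 and 3 give
$$N_k\le CW_{[k-D^*,k]}.$$
By Cauchy–Schwarz and Lemmas 6 and 7,
$$\mathbb EN_k^q\le C_q\sum_{D=1}^{k-1}\big(\mathbb EW_{[k-D,k]}^{2q}\big)^{1/2}\,\mathbb P(D^*=D)^{1/2}\le C_{q,\epsilon}B^{1/4}\sum_{D\ge1}e^{\epsilon D}\theta^{D/8}.$$
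The series converges for small $\epsilon$. Taking $q=4$ gives $B\le CB^{1/4}$, so $B$ is bounded independently of $k_0$. The same display then bounds every moment.

There are at most $CN_{k-1}(1+m_k)^{nM}$ candidates at scan $k$. By Sec. A.1, each test in step 3 asks whether a system of strict quadratic inequalities in boundedly many variables has a solution. By [15], $s$ such inequalities in $v$ variables can be decided in $(2s)^{O(v)}$ real-number operations. The work is therefore polynomial in $N_{k-1}$ and $m_k$, and its moments are uniformly bounded. ∎

### A.6. Proof of Proposition 1

(i) For a present target, the negative logarithm of the posterior is, up to a constant,
$$\min_{1\le j\le k}\Big[j\log2+\frac{(x-x_b)^2}{2(P_b+(j-1)\kappa)}\Big].$$
The sequence $1/(P_b+(j-1)\kappa)$ is decreasing and strictly convex. So each $j$ is the unique minimiser on some interval of $x$, and its term occurs in every finite representation.

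(ii) Let $\Theta=(\mathrm{Id}+\mathsf L/\kappa)^{-1}$, where $\mathsf L$ is the Laplacian of the path on $k$ vertices. A flat-born track that takes the measurement $z_t$ at every scan has energy
$$\tfrac12\sum_t|z_t|^2-\tfrac12\sum_{t,u}\Theta_{tu}z_t^\top z_u,$$
and its final state estimate is $\sum_t\Theta_{kt}z_t$.

Solving the tridiagonal system gives $\Theta_{tu}=\alpha_t\beta_u$ for $t\le u$, with positive $\alpha$ and $\beta$. The ratios $\alpha_{t+1}/\alpha_t$ and $\beta_t/\beta_{t+1}$ lie in $[\kappa+1,\kappa+2]$, and $\Theta_{tt}=1+O(1/\kappa)$.

For each $s\equiv1\pmod4$, form a block of three scans with
$$y_s=\Big(-\frac{\beta_{s+1}+\beta_{s+2}}{\beta_s},\,1\Big),\qquad y_{s+1}=(1,1),\qquad y_{s+2}=\Big(1,\,-\frac{\alpha_s+\alpha_{s+1}}{\alpha_{s+2}}\Big).$$
These scans report $\pm\epsilon y_t$, and scan $s+3$ reports only $0$. For small $\epsilon$, only hypotheses that detect the target at every scan can maximise the posterior. Each is a choice of signs.

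Neighbouring scans in a block have positive couplings $\Theta_{tu}y_t^\top y_u$ of order $1/\kappa$. All other off-diagonal couplings involving the block total $O(\kappa^{-2})$, uniformly in $k$. For large $\kappa$, every minimiser therefore has constant sign in each block.

In each block, $\sum\alpha_ty_t$ is horizontal and $\sum\beta_ty_t$ is vertical. So blocks of constant sign do not interact, and all $2^{k/4}$ choices are minimisers. Their final estimates are distinct, because the block sums $\sum\alpha_ty_t$ grow by a factor of order $\kappa^4$.

The posterior thus has exactly $2^{k/4}$ maximisers. A Gaussian term, even a degenerate one, attains its maximum on an affine set. It can therefore account for at most one of them. ∎

### A.7. Proof of Theorem 2

With the weights (7), and since $\Phi_K\ge\Phi_\infty$,
$$\gamma\ge\log\frac{(1-p_B)\det F}{p_S\prod_i(1-p_{D,i})}>0.$$
So (A2) holds, and (ii) follows from Theorem 1. It remains to choose $K$ and $b_0$ so that (i) holds.

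*Choice of $K$.* Let $h^*$ be a most probable hypothesis. Suppose one of its tracks lives longer than $L_1$ scans and has fewer than $n_x$ detection scans among its last $L_1$. Remove these $L_1$ scans from its life.

Fewer than $Mn_x$ measurements are released. Their conditional density given the rest of the track is bounded, because their covariance dominates that of the measurement noise. The posterior probability is therefore multiplied by at least
$$c\,\Big(\frac{1-p_B}{p_S\prod_i(1-p_{D,i})}\Big)^{L_1}.$$
By (10), this exceeds one for a large constant $L_1$, which is a contradiction.

Hence the final matrix $\Omega_{\sigma,t}$ of every track of $h^*$ is at least $c\,\mathrm{Id}$. For long tracks this follows from (O). For the finitely many short patterns it follows from the Gaussian birth. In addition, the argument of every survival term of any hypothesis lies between $F^\top Q^{-1}F$ and $C\,\mathrm{Id}$.

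Choose $K$ so that all these matrices have spectrum in $[K^{-1},K]$. Then
$$S_{h^*}=S_{h^*}^\infty,\qquad S_h\ge S_h^\infty\ \text{ for every }h\text{ without flat births}.\tag{A.10}$$

*Choice of $b_0$.* From now on, constants may depend on $K$ and $\mathcal Z$ but not on $b_0$. Let $h$ minimise $S_h$, and suppose a track $\sigma$ of $h$ has a flat birth at scan $s$. We modify $h$ so that its score changes by at most $C+\log b_0$. For small $b_0$, this is a contradiction.

Deleting the first scan of a flat-born track saves at least $\gamma$ if the scan is undetected, and at least $\gamma-C$ otherwise. If $\sigma$ has at most $n_x$ detection scans, replace it by an undetected, Gaussian-born track that lives only in its last scan. The score changes by at most $C+\log b_0$.

Otherwise, let $u$ be the $n_x$-th detection scan of $\sigma$, which precedes the end of its life. Let $\xi$ minimise $E_\sigma$, and let $E'$ be its energy on $[s,u]$. Deleting $[s,u]$ and giving the remainder a flat birth changes the score by at most $C-\gamma(u-s)-E'$. Minimality forces $u-s\le C$ and $E'\le C$. As the measurements are bounded, (O) gives $|\xi_s|\le C$.

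Now keep all of $\sigma$ and make its birth Gaussian. This increases $\bar E_\sigma$ by at most $C$. By block elimination, the survival terms of $\sigma$ sum to $\frac12\log\det(\mathsf H/2\pi)$, where $\mathsf H$ is the Hessian of $E_\sigma$ in all states but the last. The new birth term adds to $\mathsf H$ a positive semidefinite matrix of rank $n_x$, which is at most $C\mathsf H$ by (O). So the determinant grows by a bounded factor. The final $\Phi$-term is bounded. Again the score changes by at most $C+\log b_0$.

Thus, for small $b_0$, no minimiser of $S_h$ has a flat birth.

*Conclusion.* By (4) and (8), $S_h$ is the minimum of $\mu J_h+\sum_j\chi(\Sigma_j)$ over product Gaussian laws $\mu$ with covariances $\Sigma_j\in\mathcal K$. By Lemma 1, a member $h$ of $\mathcal L_k$ with least score therefore minimises $S_h$ over all hypotheses. It has no flat birth, and (A.10) gives
$$S_h^\infty\le S_h\le S_{h^*}=S_{h^*}^\infty.$$
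So $h$ is a most probable hypothesis. ∎
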